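# Sharp Thresholds for Computing Small Nearest-Neighbor Coresets in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-coreset for the nearest-neighbor rule is a subset of the training set that gives every query the label of one of its $\varepsilon$-approximate nearest-neighbors. Flores-Velazco and Mount introduced these coresets, together with two algorithms, RSS and HSS, that compute them. Their coresets are *universal*: they remain valid in every metric space containing the training set.

We ask how small a universal $\varepsilon'$-coreset can be computed in polynomial time, relative to the smallest universal $\varepsilon$-coreset of the same $n$ points. For general metrics and fixed $\varepsilon'\ge\varepsilon>0$, we find two sharp thresholds. If $\varepsilon<1$ and $\varepsilon'\ge 2\varepsilon/(1-\varepsilon)$, then RSS achieves factor $1$. Otherwise, every constant factor is NP-hard. If $\varepsilon<2$ and $\varepsilon'\ge 2\varepsilon/(2-\varepsilon)$, then HSS achieves factor $1+\ln n$. Otherwise, even factor $n^{1/9}$ is NP-hard. We also characterize universal coresets exactly, and prove the corresponding thresholds for $\alpha$-consistent subsets.

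## 1 Introduction

A *training set* is a set $P$ of $n$ distinct points in a metric space $(\mathcal X,d)$, each labeled with one of at least two classes. The *nearest-neighbor rule* answers a query $q\in\mathcal X$ with the label of the training point closest to it. Storing and searching all of $P$ is expensive, so one would like to run the rule on a small subset.

Flores-Velazco and Mount [7] showed how to choose such a subset, called a *coreset*, with an approximation guarantee for every query. They bound its size in terms of the margin, the dimension and the complexity of the class boundaries. A particular training set may have a far smaller coreset than these bounds indicate. If finding it is hard, one could still hope to find a comparably small subset by accepting a little more error. This paper determines how much more error is necessary.

**Preliminaries.** Two training points are *friends* if their labels agree, and *enemies* otherwise. Subsets $R\subseteq P$ are always nonempty. We write $d_{nn}(p,R)$ for the distance from $p$ to $R$, and $d_{ne}(p)$ for the distance from $p$ to its closest enemy in $P$. The *spread* of $P$ is the ratio of its largest to its smallest interpoint distance.

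An *$\varepsilon$-approximate nearest-neighbor* of $q$ is a point of $P$ within distance $(1+\varepsilon)d_{nn}(q,P)$ of $q$. Following [7], a subset $R$ is:

- *$\alpha$-consistent* if $d(p,r)>(1+\alpha)\,d_{nn}(p,R)$ for every $p\in P$ and every enemy $r\in R$ of $p$;
- *$\alpha$-selective* if $d_{ne}(p)>(1+\alpha)\,d_{nn}(p,R)$ for every $p\in P$, which implies $\alpha$-consistency;
- an *$\varepsilon$-coreset* if, for every $q\in\mathcal X$, each nearest-neighbor of $q$ in $R$ has the label of some $\varepsilon$-approximate nearest-neighbor of $q$.

We call $R$ a *universal* $\varepsilon$-coreset if it is an $\varepsilon$-coreset in every metric space that contains $P$ isometrically. An algorithm that reads only labels and distances within $P$, and is correct in all metric spaces, necessarily outputs universal coresets. This includes the constructions of [7].

**Related Work.** Hart [10] introduced consistent subsets, which are the case $\alpha=0$. Finding a smallest one is NP-hard [16]. Gottlieb, Kontorovich and Nisnevitch [8] proved it NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$. Their reduction encodes implications by placing enemies next to each other, and penalizes a choice by making it force a cascade of selections. We use both ideas. Their construction, however, relies on infinitesimal differences between distances.

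Flores-Velazco and Mount [7] prove that $2/\varepsilon$-selective subsets are $\varepsilon$-coresets. They compute $\alpha$-selective subsets by a quadratic-time scan, $\alpha$-RSS, and by greedy hitting set, $\alpha$-HSS. They also prove logarithmic hardness for minimum $\alpha$-selective subsets, and state an extension of [8] to minimum $\alpha$-consistent subsets. In both lower bounds, the output and the optimum have the same parameter $\alpha$. Neither addresses algorithms that give up some accuracy.

Chen and Zhang [1] recently studied such a relaxation for navigable graphs, where relaxing the parameter by a factor of about two separates constant from logarithmic approximation. Our first threshold is analogous. Its proof uses the layered set cover idea of Chuzhoy et al. [2]. Our second threshold separates logarithmic from polynomial approximation. It arises because adding a point to a consistent subset can make it inconsistent.

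**Contributions.** Our main result is the following.

**Theorem 1.** *Fix $0<\varepsilon\le\varepsilon'$. Given a training set in a general metric, consider the problem of computing a universal $\varepsilon'$-coreset at most $f$ times as large as the smallest universal $\varepsilon$-coreset.*

1. *If $\varepsilon<1$ and $\varepsilon'\ge\frac{2\varepsilon}{1-\varepsilon}$, then $f=1$ is achievable in $O(n^2)$ time. Otherwise, the problem is NP-hard for every constant $f$.*
2. *If $\varepsilon<2$ and $\varepsilon'\ge\frac{2\varepsilon}{2-\varepsilon}$, then $f=1+\ln n$ is achievable in polynomial time. Otherwise, the problem is NP-hard for $f=n^{1/9}$.*

For example, let $\varepsilon=0.1$. The factor $n^{1/9}$ is NP-hard at $\varepsilon'=0.105$, a logarithmic factor is achievable at $\varepsilon'=0.106$, and factor $1$ is achievable at $\varepsilon'=0.223$. The same proofs give the thresholds for consistency.

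**Theorem 2.** *Fix $0\le\beta\le\alpha$. Given a training set in a general metric, consider the problem of computing a $\beta$-consistent subset at most $f$ times as large as the smallest $\alpha$-consistent subset.*

1. *If $1+\beta\le\alpha/2$, then $\beta$-RSS achieves $f=1$. Otherwise, the problem is NP-hard for every constant $f$.*
2. *If $1+\beta\le\alpha$, then $\beta$-HSS achieves $f=1+\ln n$. Otherwise, the problem is NP-hard for $f=n^{1/9}$.*

Thus, unless $\mathrm P=\mathrm{NP}$, the two algorithms of [7] already cover every pair of parameters for which a constant or a logarithmic factor is possible. We add three comments on scope.

- The lower bounds hold for two classes and constant spread. They also hold for ordinary coresets in $\ell_\infty^n$.
- The hard instances have unbounded dimension. We claim no lower bound for Euclidean space or for fixed doubling dimension.
- Between the two thresholds, we prove that the logarithmic factor has optimal order when $1+\beta>(1+\alpha)/2$, or correspondingly $\varepsilon'<4\varepsilon/(2-\varepsilon)$. In the rest of that range we exclude only constant factors.

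## 2 Coreset Characterization

We first replace the quantification over queries and ambient spaces by a condition on $P$ alone.

### 2.1 Safe Subsets

For enemies $p$ and $r$, let $d_r(p)$ be the distance from $p$ to the closest point of $P$ with the label of $r$. A subset $R$ is *$\alpha$-safe* if, for every $p\in P$ and every enemy $r\in R$ of $p$,

$$d(p,r)>d_{nn}(p,R)\quad\text{and}\quad d(p,r)-d_{nn}(p,R)\ge\alpha\min\{d_{nn}(p,R),\,d_r(p)\}.\tag{1}$$

Every $\alpha$-consistent subset is $\alpha$-safe. The first inequality says that all nearest-neighbors of $p$ in $R$ are friends of $p$. In particular, a safe subset meets every class.

The *Fréchet copy* of $P$ is its image in $\ell_\infty^n$ under the isometry $x\mapsto(d(x,y))_{y\in P}$.

**Theorem 3.** *For $\varepsilon>0$, the following are equivalent: (a) $R$ is $2/\varepsilon$-safe; (b) $R$ is a universal $\varepsilon$-coreset; (c) $R$ is an $\varepsilon$-coreset of the Fréchet copy of $P$ in $\ell_\infty^n$.*

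*Proof.* Assume (a), and take a query $q$ in any ambient space. Let $p$ and $r$ be nearest-neighbors of $q$ in $P$ and in $R$, respectively. We may assume that they are enemies. Put $t=d(q,p)$ and $a=d_{nn}(p,R)$. Then $d(q,r)\le t+a$, so $d(p,r)\le 2t+a$. By (1), $\min\{a,d_r(p)\}\le\varepsilon t$. Hence either $r$ or the point realizing $d_r(p)$ lies within $(1+\varepsilon)t$ of $q$. This proves (b), which implies (c).

Now assume (c). Querying at the training points gives the first inequality of (1). Suppose that the second fails for $p$ and $r$. Put $a=d_{nn}(p,R)$ and $t=(d(p,r)-a)/2>0$, so that $\varepsilon t<\min\{a,d_r(p)\}$. We use a standard one-point extension of the metric:

$$g(x)=\min\{t+d(p,x),\ t+a+d(r,x)\}.$$

The function $g$ is 1-Lipschitz. Since $2t+a=d(p,r)$, it also satisfies $g(x)+g(y)\ge d(x,y)$. Therefore, the vector $q=(g(y))_{y\in P}$ is at $\ell_\infty$-distance exactly $g(x)$ from the image of each $x$.

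We have $d_{nn}(q,P)=t$. Also $g(x)\ge t+a=g(r)$ for all $x\in R$, so $r$ is a nearest-neighbor of $q$ in $R$. But every $x$ with the label of $r$ has $g(x)\ge t+\min\{d_r(p),a\}>(1+\varepsilon)t$. This contradicts (c). ∎

### 2.2 Guarantees on Nearest-Neighbor Distances

Consistency concerns only the selected enemies of a point, while selectiveness concerns all of them. Passing from the first criterion to the second costs at most one unit of the parameter.

**Lemma 4.** *If $R$ is $\alpha$-consistent with $\alpha>0$, then $d_{nn}(p,R)<d_{ne}(p)/\alpha$ for all $p\in P$. If $R$ is $\alpha$-safe with $\alpha>1$, then $d_{nn}(p,R)\le d_{ne}(p)/\alpha$ for all $p\in P$.*

*Proof.* Write $a(p)=d_{nn}(p,R)$. It suffices to bound $\alpha\max\{a(p),a(e)\}$ by $d(p,e)$ for all enemies $p,e\in P$. Name the pair so that $a(p)\ge a(e)$, and let $r$ be a nearest-neighbor of $e$ in $R$. Then $r$ has the label of $e$, and

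$$d(p,r)-a(p)\le d(p,e)+a(e)-a(p)\le d(p,e).\tag{2}$$

**Case 1: $R$ is $\alpha$-consistent.** The left side of (2) exceeds $\alpha\,a(p)$, as required.

**Case 2: $R$ is $\alpha$-safe and $\alpha>1$.** Suppose that some pair has $\alpha\,a(p)>d(p,e)$, and take a closest such pair. Then $d_r(p)=d(p,e)$, since a closer point in the class of $e$ would form a closer violating pair with $p$. Now (1) and (2) give $\alpha\min\{a(p),d(p,e)\}\le d(p,e)$. This is false whichever term attains the minimum. ∎

## 3 Coreset Computation

Each reduction below produces a small $\alpha$-consistent subset in the positive case, and excludes small $\beta$-safe subsets in the negative case. It therefore applies to Theorem 2 directly. By Theorem 3, it also applies to Theorem 1 and to ordinary coresets in $\ell_\infty^n$, with $\alpha=2/\varepsilon$ and $\beta=2/\varepsilon'$. Under this substitution, the conditions in Theorems 1 and 2 coincide.

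### 3.1 Hardness of Constant Factors

We use two known NP-hard gap problems.

- **Hypergraph vertex cover** [3]. For any fixed $\delta>0$, distinguish hypergraphs that have a vertex cover with at most a $\delta$ fraction of the vertices from those in which every vertex cover has at least a $1-\delta$ fraction.
- **Bounded set cover** [15]. For any fixed $g$, and a suitable constant $B=B(g)$, we are given an integer $k$ and a set system whose sets have size at most $B$. Distinguish whether $k$ sets cover all elements or more than $gk$ sets are needed.

**Theorem 5.** *Fix $\alpha,\beta\ge0$ with $\alpha<2(1+\beta)$, and fix $f\ge1$. Given an integer $s$ and a two-class training set of constant spread, it is NP-hard to distinguish whether some $\alpha$-consistent subset has at most $s$ points or every $\beta$-safe subset has more than $fs$ points.*

*Proof.* Apply both reductions to the same SAT formula, with $g=6f+1$ and $\delta=1/B$. Let the hypergraph have $n_1$ vertices and the set system have $n_2$ elements. We may assume that every element lies in a set and that $n_2\le Bk$, since otherwise the formula is unsatisfiable.

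Let $X=[n_1]\times[n_2]$, and note that $\delta|X|\le n_1k$. Place a copy of the hypergraph on each $[n_1]\times\{j\}$ and a copy of the set system on each $\{i\}\times[n_2]$. Let $U$ consist of all the hyperedges and $Y$ of all the sets. Form a graph on $U\cup X\cup Y\cup\{z\}$ by joining each member of $U\cup Y$ to its elements in $X$, and joining a new vertex $z$ to all of $Y$.

The training set consists of a red copy and a blue copy of this graph. Friends are at their graph distance, truncated at $3$. Fix a rational $D$ with $\max\{\alpha,3/2\}<D<2(1+\beta)$. Two enemies are at distance $D$ if both are hyperedges, and $D+1$ otherwise. This is a metric: in a two-colored triangle, the side joining friends has length between $1$ and $3\le2D$, and the other two sides differ by at most $1$. Set $s=6n_1k$.

**Case 1: The formula is satisfiable.** In both colors, select $z$, a small vertex cover of each hypergraph copy, and a small cover of each set system copy. This takes at most $2(1+\delta|X|+n_1k)\le s$ points. Every point is within distance $1$ of a selected friend, and its selected enemies are at distance $D+1>1+\alpha$. The subset is $\alpha$-consistent.

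**Case 2: The formula is unsatisfiable.** Let $R$ be $\beta$-safe. If $p$ has an enemy $r\in R$ at distance $D+i$, with $i\in\{0,1\}$, then $d_{nn}(p,R)<2+i$. Indeed, otherwise $0<d(p,r)-d_{nn}(p,R)\le D-2$. Then $D>2$, the minimum in (1) is at least $2$, and $D-2\ge2\beta$. This contradicts the choice of $D$.

If $R$ contains a hyperedge, say a blue one, then every red hyperedge is within distance $1$ of a red point of $R$. If $R$ contains no hyperedge, then every red hyperedge is within distance $2$ of a red point of $R$ that is not a hyperedge. Either way, for each red hyperedge $u$, the subset $R$ contains $u$, a vertex of $u$, or a set containing a vertex of $u$.

In the red part of $R$, replace each hyperedge by one of its vertices, and then each vertex by a set containing it. We obtain at most $|R|$ sets whose union meets every hyperedge. This union misses at most $\delta|X|\le n_1k$ elements, so $|R|+n_1k$ sets cover $X$. Hence $|R|+n_1k>gn_1k$, that is, $|R|>fs$. ∎

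In a slightly smaller range, a variant of the dominating set reduction of [7] gives a logarithmic bound. Suppose that $1+\alpha<2(1+\beta)$, and take a rational $C$ strictly between these two numbers. Color the vertices of a graph red, with distance $1$ between adjacent vertices and $2$ between others. Add one blue point at distance $C$ from all of them.

A dominating set together with the blue point is $\alpha$-consistent. Conversely, a $\beta$-safe subset $R$ contains the blue point, and the calculation in Case 2 shows that $d_{nn}(p,R)<2$ for every red $p$. Its red points therefore form a dominating set. Dominating set is NP-hard to approximate within $c\log n$ for some $c>0$ [14], so the same holds here.

### 3.2 Hardness of Polynomial Factors

A *rule system* consists of variables and *rules* $u\Rightarrow v_1\vee\dots\vee v_m$, where $m\ge0$. We call $u$ the *premise* and the $v_i$ the *options*. Every variable is the premise of at least one rule. The *size* of the system is the sum of $1+m$ over its rules.

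A nonempty set $S$ of variables is *closed* if every rule with premise in $S$ has an option in $S$. The *cost* of $S$ is the number of rules with premise in $S$. Minimizing this cost is a form of minimum-weight dual-Horn satisfiability [11].

The next theorem is the main construction of the paper. It transfers this problem, losing only constant factors, to every pair of parameters beyond the second threshold.

**Theorem 6.** *Fix $\alpha,\beta\ge0$ with $\alpha<1+\beta$. There is a constant $J$ such that any rule system of size $N$ can be converted in polynomial time into a two-class training set, with $O(N)$ points and constant spread, satisfying the following.*

- *(a) If there is a closed set of cost $k$, then there is an $\alpha$-consistent subset of at most $2(J+1)k$ points.*
- *(b) If a $\beta$-safe subset $R$ has fewer points than there are rules, then there is a closed set of cost at most $|R|$.*

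The difficulty comes from the triangle inequality. Selecting a point forces its nearby enemies to have unusually close selected friends. Those friends impose a weaker form of the same requirement on further points, including points that represent options we did not choose. Near the threshold, this effect takes many steps to disappear. We measure it by integer *ranks*, and stretch each rule until it has room to do so.

**Distances from ranks.** If $\beta=0$, let $D=1$. Otherwise, choose a rational $D$ with $\max\{1,\alpha\}<D<1+\beta$. In both cases $D>\alpha$, so we can choose a rational $C$ with

$$\max\{1+\alpha,D\}<C<D+1.$$

Define $a_0=0$, $a_{j+1}=\min\{1,(D+a_j)/C\}$, and $a_\infty=1$. For $a\le1$ we have $(D+a)/C-a\ge(D+1-C)/C>0$. The sequence therefore increases until it reaches $1$, and then stays there. Let $J$ be the first index with $a_J=1$. Since $D<C<2D$, we have $1/2<a_1<1$ and $J\ge2$.

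Given symmetric ranks $\rho(p,p')\in\{1,2,\dots,\infty\}$ on pairs of distinct points, put

$$d(p,p')=\begin{cases}a_{\rho(p,p')}&\text{for friends,}\\ C\,a_{\rho(p,p')}&\text{for enemies.}\end{cases}$$

Distances between friends lie in $(1/2,1]$, and those between enemies lie in $[D,C]$. Enemies of rank $1$ are at distance $D$, and we say that they are in *conflict*.

**Lemma 7.** *Suppose that there are two classes, and that*

$$\rho(p,e)\le\rho(p,p')+1\tag{3}$$

*whenever $p,p'$ are distinct friends of rank less than $J$ and $e$ is in conflict with $p'$. Then $d$ is a metric. Moreover, if a $\beta$-safe subset $R$ contains a point in conflict with $p$, then it contains $p$ or a friend of $p$ of rank less than $J$.*

*Proof.* A one-colored triangle has all its sides in $(1/2,1]$. Consider friends $p,p'$ and an enemy $e$. Since $d(p,p')\le1\le D$, by symmetry we need only show that $d(p,e)\le d(p,p')+d(p',e)$.

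- If $\rho(p,p')\ge J$, the right side is at least $1+D>C$.
- If $\rho(p',e)\ge2$, it is at least $a_1+\min\{C,D+a_1\}\ge C$.
- Otherwise, (3) applies. With $j=\rho(p,p')$, it gives $d(p,e)\le Ca_{j+1}\le a_j+D$, which is the right side.

For the last statement, it suffices to show that $d_{nn}(p,R)<1$. Suppose not. If $\beta=0$, the selected enemy at distance $D=1$ violates the first inequality of (1). If $\beta>0$, the second inequality gives $D-1\ge\beta$, contrary to the choice of $D$. ∎

**Stretching the rules.** The *nodes* of the construction are the variables, together with *rail nodes* $(\pi,i,\ell)$ for each rule $\pi=(u\Rightarrow v_1\vee\dots\vee v_m)$, each $i\in[m]$ and each $\ell\in[J]$. We replace $\pi$ by the following *demands*, each of which has an owner and weighted options.

| Owner | Options | Weight |
|---|---|---|
| $u$ | $(\pi,i,1)$ for $i\in[m]$ | $0$ |
| $(\pi,i,\ell)$ with $\ell<J$ | $(\pi,i',\ell+1)$ for $i'\in[m]$ | $0$ if $i'=i$, and $\ell$ otherwise |
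| $(\pi,i,J)$ | $v_i$ | $0$ |

Thus each option of the rule has its own rail, and the rails gradually move apart. A rail node owns exactly one demand, and no node is an option of its own demand.

Write $o(\tau)$ for the owner of a demand $\tau$. Write $w(\tau,x)$ for the weight of the node $x$ in $\tau$, which is $\infty$ if $x$ is not an option. For distinct nodes $x,y$, let $h(x,y)$ be $2$ plus the least weight of either node in a demand owned by the other. Set $h(x,x)=0$. In particular,

$$h(x,o(\tau))\le w(\tau,x)+2.\tag{4}$$

**The training set.** For each label $\sigma\in\{0,1\}$, create a *head* $x^\sigma$ for every node $x$, and *tail points* $\tau_1^\sigma,\dots,\tau_J^\sigma$ for every demand $\tau$. Tail points in position $J$ are called *ends*. There are $O(J^2N)$ points in total. Their ranks are as follows.

- Heads of distinct nodes $x,y$ have rank $h(x,y)$, whatever their labels. The two heads of one node have rank $\infty$.
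- A head $x^\sigma$ and a tail point $\tau_j^{\sigma'}$ have rank $w(\tau,x)+j$, with one exception: if $j=1$ and $\sigma\ne\sigma'$, their rank is $1+h(x,o(\tau))$.
- Tail points that are friends have rank $\infty$. Tail points that are enemies have rank $1$ if they occupy consecutive positions of the same demand or if both are ends. Otherwise they have rank $2$.

The conflicts are now easy to list. For every demand $\tau$ and label $\sigma$, there is a *conflict path*

$$o(\tau)^\sigma,\ \tau_1^{1-\sigma},\ \tau_2^{\sigma},\ \dots$$

that finishes at an end. In addition, every end is in conflict with every end of the other label. There are no other conflicts.

**Lemma 8.** *These ranks satisfy (3).*

*Proof.* Let $p,p',e$ be as in Lemma 7.

**Case 1: $p$ is a tail point.** Since $\rho(p,p')$ is finite, $p'$ is a head. Hence $e$ is a tail point, and $\rho(p,e)\le2$.

**Case 2: $p$ and $p'$ are heads of $x$ and $y$.** Then $e$ is in position $1$ of a demand owned by $y$. Thus $\rho(p,e)=1+h(x,y)=1+\rho(p,p')$.

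**Case 3: $p$ is a head of $x$, and $p'$ is in position $j$ of $\tau$.** Put $w=w(\tau,x)$, so that $\rho(p,p')=w+j<J$. Then $x\ne o(\tau)$ and $p'$ is not an end, so $e$ is a neighbor of $p'$ on its conflict path.

- If $e$ is in a position $j'\ge2$, then $\rho(p,e)=w+j'\le w+j+1$.
- If $e$ is in position $1$, then $j=2$, and (4) gives $\rho(p,e)\le w+3$.
- If $e$ is a head of $o(\tau)$, then $j=1$, and (4) gives $\rho(p,e)\le w+2$. ∎

*Proof of Theorem 6.* By Lemmas 7 and 8, the construction is a metric. Its spread is less than $2C$.

**Part (a).** Let $S$ be closed and of cost $k$. For each rule $\pi$ with premise in $S$, choose an option $v_{i(\pi)}\in S$. Let $W$ consist of $S$ and all the corresponding rail nodes $(\pi,i(\pi),\ell)$. Since $|S|\le k$, we have $|W|\le(J+1)k$. Every demand with owner in $W$ has an option of weight $0$ in $W$.

Let $R$ contain both heads of every node of $W$. Consider $p\notin R$ and an enemy $e=x^\sigma\in R$. As $C>1+\alpha$, it suffices to find a friend of $p$ in $R$ within distance $d(p,e)/C$.

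The other head $x^{1-\sigma}$ is such a friend if $\rho(p,e)\ge J$, or if both heads of $x$ have the same rank to $p$. The only remaining situation is that $p$ is in position $1$ of a demand $\tau$ with owner $y$, and $\rho(p,e)=1+h(x,y)<J$. Here it suffices to find $z\in W$ with

$$w(\tau,z)\le h(x,y),$$

because the head of $z$ with the label of $p$ has rank $w(\tau,z)+1$ to $p$.

If $y\in W$, take an option of weight $0$. If $y\notin W$, the definition of $h(x,y)$ leaves two cases.

**Case 1: $h(x,y)=2+w(\tau',x)$ for a demand $\tau'$ owned by $y$.** If $y$ were a variable, then $x\in W$ would be a first rail node of a rule with premise $y$, which would imply $y\in S$. So $y$ is a rail node, and it owns only one demand. Thus $\tau'=\tau$, and we take $z=x$.

**Case 2: $h(x,y)=2+w(\tau',y)$ for a demand $\tau'$ owned by $x$.** The node $x$ is not a last rail node, since such a node of $W$ has its only option in $W$. Hence $y=(\pi,i,\ell)$, where $\pi$ has its premise in $S$ and $i\ne i(\pi)$. The table gives $w(\tau',y)=\ell-1$, also when $\ell=1$. Thus $h(x,y)=\ell+1$, and in particular $\ell<J$. Take $z=(\pi,i(\pi),\ell+1)$, which has weight $\ell$ in $\tau$.

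This shows that $R$ is $\alpha$-consistent.

**Part (b).** An end has no friend of rank less than $J$. If $R$ contained an end, then by Lemma 7 it would contain all ends of the other label. There are at least as many of these as there are rules. Hence $R$ contains no end.

Suppose that $R$ contains a point on a conflict path of a demand $\tau$. Walk from this point towards the end of the path, and stop at the first point outside $R$. This is a tail point of $\tau$, and by Lemma 7 it has a friend of finite rank in $R$. That friend must be a head of an option of $\tau$.

Let $W$ be the set of nodes with a head in $R$. The previous paragraph shows that $W$ is nonempty, and that every demand with owner in $W$ has an option in $W$. Starting from any rail node of a rule $\pi$ in $W$, we can therefore follow demands until we reach an option of $\pi$ in $W$. It follows that the variables in $W$ form a closed set $S$. Each rule with premise in $S$ has a rail node of its own in $W$, so the cost of $S$ is at most $|R|$. ∎

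**A gap for rule systems.** It remains to supply hard rule systems. Almost-polynomial hardness for monotone satisfiability problems of this kind goes back to Dinur and Safra [4]. The next lemma is only a tool here, and we prove it directly. It uses standard polynomial fingerprints. The idea of hashing a small solution injectively comes from Marx [12]; see also [9].

**Lemma 9.** *Let $\varphi$ be a 3-CNF formula with $M$ variables and $M$ clauses. Put $K=M^{20}$, and let $Q$ be a prime with $M^2K^2<Q\le2M^2K^2$. One can build in polynomial time a rule system of size $O(M^2Q^4)$, with at least $KMQ^2/2$ rules, such that:*

- *if $\varphi$ is satisfiable, some closed set has cost at most $5M^2Q^2$;*
- *otherwise, every closed set has cost at least $KMQ^2/2$.*

*Proof.* For a bit string $x$ and $s\in\mathbb F_Q$, let $F_s(x)=\sum_jx_js^j$. Write $x_{<i}$ for the first $i-1$ bits of $x$.

The variables of the system are a root, the symbols $A(i,b;s,v)$, and the symbols $B(i,b,\lambda;s,v;t,w)$. Here $i\in[M]$, $b\in\{0,1\}$, $\lambda$ is a literal, and $s,v,t,w\in\mathbb F_Q$. The intended meaning is that $x_i=b$, $F_s(x_{<i})=v$, $F_t(x_{<i})=w$, and $x$ satisfies $\lambda$.

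We omit a $B$-variable if setting $x_i=b$ falsifies $\lambda$, or if $i=1$ and $(v,w)\ne(0,0)$. Omitted variables are dropped from the rules below.

1. The root implies the disjunction of all $A$-variables with $i=M$.
2. For every $t$ and every clause $\Gamma$, there is a rule $A(i,b;s,v)\Rightarrow\bigvee_{\lambda\in\Gamma,\,w}B(i,b,\lambda;s,v;t,w)$.
3. The variable $B(i,b,\lambda;s,v;t,w)$ implies $A(i,b;s,v)$, and by a second rule it implies $A(i,b;t,w)$.
4. If $i=1$, the same variable implies the root. If $i>1$, it implies
$$\bigvee_{b'}B(i-1,b',\lambda;\ s,\,v-b's^{i-1};\ t,\,w-b't^{i-1}).$$

There are $2MQ^2$ variables of type $A$, each with $MQ$ rules of at most $3Q$ options. There are $O(M^2Q^4)$ variables of type $B$, each with three rules of at most two options. This gives the stated size and number of rules.

Suppose that $x$ satisfies $\varphi$. Select the root and every variable whose intended meaning holds for $x$. This set is closed. Since $M$ literals are true, its cost is at most $1+M^2Q^2+3M^2Q^2\le5M^2Q^2$.

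Conversely, let $S$ be closed and of cost less than $KMQ^2/2$. Define

$$T_i(s)=\{x\in\{0,1\}^i:\ A(j,x_j;s,F_s(x_{<j}))\in S\text{ for all }j\le i\}.$$

These sets have the following property.

$(\ast)$ *If $A(i,b;s,v)\in S$, then for every $t$ and every clause $\Gamma$ there is $y\in T_i(s)\cap T_i(t)$ with $F_s(y_{<i})=v$ and $y_i=b$. If $i=M$, this $y$ satisfies $\Gamma$.*

To see this, apply rule 2 once and then rule 4 repeatedly. We get $B$-variables of $S$ at levels $i,i-1,\dots,1$, all with the same $s$, $t$ and $\lambda\in\Gamma$. Let $y$ be the string of their bits, none of which falsifies $\lambda$. The two values at level $1$ are zero, so those at level $j$ are $F_s(y_{<j})$ and $F_t(y_{<j})$. Rule 3 now gives $(\ast)$.

The set $S$ has fewer than $KQ/2$ variables of type $A$. Let $G_0$ consist of those $s$ for which $S$ has at most $K$ variables $A(\cdot,\cdot;s,\cdot)$. Then $|G_0|>Q/2$. For $i\ge1$, let $G_i$ consist of those $s\in G_{i-1}$ for which $F_s$ is injective on $T_i(s)$.

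Take $s\in G_{i-1}$. A string of $T_i(s)$ is determined by its level-$i$ variable of type $A$. This has two consequences. First, $|T_i(s)|\le K$. Second, applying $(\ast)$ to the level-$i$ variable of $x\in T_i(s)$ returns $y=x$, so $T_i(s)\subseteq T_i(t)$ for all $t$.

Therefore, all $s\in G_{i-1}$ share the same set $T_i(s)$. Two distinct strings in this set have equal fingerprints for at most $M$ values of $s$. It follows that $|G_i|\ge|G_{i-1}|-MK^2/2$. As $Q>M^2K^2$, there is some $s\in G_{M-1}$.

By rules 2 and 4, $S$ contains the root. It therefore contains an $A$-variable of level $M$, and $(\ast)$ shows that $T_M(t)$ is nonempty for every $t$. Take $x\in T_M(s)$. For each clause, applying $(\ast)$ to the level-$M$ variable of $x$ returns $y=x$. Hence $x$ satisfies $\varphi$. ∎

Any 3-CNF formula can be padded to the form required by Lemma 9. Apply Theorem 6 to the resulting rule system, obtaining $n=O(M^2Q^4)=O(M^{170})$ points. If the formula is satisfiable, some $\alpha$-consistent subset has at most $10(J+1)M^2Q^2$ points. Otherwise, every $\beta$-safe subset has at least $KMQ^2/2$ points. The ratio of these bounds is $M^{19}/(20(J+1))$, which exceeds $n^{1/9}$ for large $M$ because $170/9<19$.

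Together with Theorem 5, this establishes all the lower bounds in Theorems 1 and 2.

### 3.3 Algorithms at the Thresholds

We now show that the algorithms of [7] reach both thresholds. Both produce a subset meeting every ball

$$N_p=\{r\in P:\ d(p,r)<d_{ne}(p)/(1+\beta)\},\qquad p\in P.$$

The algorithm $\beta$-HSS applies greedy hitting set to these balls. The algorithm $\beta$-RSS scans $P$ in increasing order of $d_{ne}$, and selects $p$ whenever $N_p$ contains no selected point. This scan takes $O(n^2)$ time. Both outputs are $\beta$-selective, and hence $\beta$-consistent.

For coresets we use the *closed versions* of the algorithms, in which the balls are defined with $\le$. When $\beta>0$, a subset that meets all the closed balls satisfies (1), so it is $\beta$-safe.

**Theorem 10.** *Let $R^*$ be $\alpha$-consistent. If $1+\beta\le\alpha$, then $\beta$-HSS selects at most $(1+\ln n)|R^*|$ points. If $1+\beta\le\alpha/2$, then $\beta$-RSS selects at most $|R^*|$ points. When $\beta>0$, the closed versions satisfy the same bounds for every $\alpha$-safe $R^*$.*

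*Proof.* Suppose that $1+\beta\le\alpha$. By Lemma 4, $R^*$ meets every ball $N_p$. On $n$ sets, greedy hitting set is within a factor $1+\ln n$ of optimal [5]. This proves the first bound.

For the second, we use the packing argument familiar from weighted $k$-center [13]. Suppose that $1+\beta\le\alpha/2$, and that $\beta$-RSS selects $p$ and later $p'$. By the scanning order and Lemma 4,

$$d(p,p')\ge\frac{d_{ne}(p')}{1+\beta}\ge\frac{d_{ne}(p)+d_{ne}(p')}{\alpha}>d_{nn}(p,R^*)+d_{nn}(p',R^*).$$

Thus no two selected points share a nearest-neighbor in $R^*$, and at most $|R^*|$ points are selected.

For the closed versions, $\beta>0$ implies $\alpha>1$, so the second part of Lemma 4 applies. It shows that $R^*$ meets every closed ball. In the displayed chain, the first inequality becomes strict and the last becomes weak, so the conclusion is unchanged. ∎

Theorem 10 gives the upper bounds of Theorem 2. Taking $\alpha=2/\varepsilon$ and $\beta=2/\varepsilon'$ and applying Theorem 3 gives those of Theorem 1. The open-ball algorithm $\beta$-RSS used here is the generalization in [7] of the original RSS algorithm of [6].
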